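# On the Lattice of One-Sided Classes of Computable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Kinber, Sharma and Stephan compared one-sided and two-sided classes of computable languages with recursively enumerable and computable sets. We ask what the one-sided subclasses of a single one-sided class can look like. Modulo finite classes they form a distributive lattice. We show that a lattice of finite Krull dimension arises in this way iff it is $\Sigma_4$, has the reduction property and has dimension at most one. In particular, the possible finite numbers of subclasses are exactly the products of numbers of the form $2^k+1$. The proof shows that every partially classifiable class has a copy, with the same one-sided structure, which is classifiable with one mind change. We also determine the isomorphism type of the Boolean algebra of two-sided classes modulo finite classes.

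## 1 Introduction

Suppose that a property of computable languages can be verified in the limit. In how many essentially different ways can it be strengthened so that it remains verifiable? For sets of numbers the corresponding question has a uniform answer: the recursively enumerable (r.e.) subsets of any infinite r.e. set form a copy of the lattice of all r.e. sets. For properties of languages it turns out that there can be exactly six ways, or exactly eight, but never exactly seven.

Classification in the limit was studied by Wiehagen and Smith [18], Kelly [12] and Stephan [17], among others. We use the model of Case, Kinber, Sharma and Stephan [3]. An algorithm reads the characteristic function of a *computable* language and answers 0 or 1 after each bit.

> *One-Sided Classes*: $\mathcal A$ is one-sided if some algorithm settles on the answer 1 for the members of $\mathcal A$ and for no other computable language.

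> *Two-Sided Classes*: $\mathcal A$ is two-sided if the algorithm can be chosen so that it also settles on 0 for all other computable languages.

Section 6 of [3] develops the analogy with r.e. and computable sets through Turing degrees, creative classes and simple classes. The present paper examines it through the lattice $L^*(\mathcal A)$ of one-sided subclasses of $\mathcal A$, where two classes are identified if they differ by finitely many languages. The question is which lattices occur.

The closest earlier results concern other lattices. Lachlan [13] showed that the Boolean algebras which occur as the r.e. *supersets* of an r.e. set, modulo finite sets, are exactly the $\Sigma_3$ ones. By the splitting theorem of Owings [14], every finite lattice occurring there is Boolean. Shavrukov [15] studied the prime filters of the lattice of r.e. sets and related them to the timing of enumerations. Cenzer, Downey, Jockusch and Shore [4] constructed a $\Pi^0_1$ class with two $\Pi^0_1$ subclasses up to finite differences, and Cenzer and Nies [5] one with three. In those two papers noncomputable members are counted, and subclasses are defined by one quantifier. Here only computable members are counted, and subclasses are defined by two quantifiers.

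In Section 2, we fix the notation and record two necessary conditions: $L^*(\mathcal A)$ is a $\Sigma_4$ lattice and has the reduction property.

In Section 3, we prove a fixed point theorem which yields a third condition. The dimension of $L^*(\mathcal A)$, measured by chains of prime filters, is either at most one or infinite.

In Section 4, we show that partial classification, the weakest criterion of [3], gives the same lattices as two-sided classification with one mind change. These lattices are exactly the $\Sigma_4$ quotients of the lattice of all one-sided classes modulo finite classes.

In Section 5, we prove the main result, Theorem 5.5: for lattices of finite dimension, the three conditions are also sufficient.

Finally, in Section 6, we list the finite lattices which occur and identify the Boolean algebra of two-sided classes.

## 2 Basic Definitions and Results

Unexplained recursion-theoretic notation follows Soare [16]. Sets are identified with binary sequences, $\preceq$ is the prefix relation, $\lambda$ is the empty string and $A{\restriction}n$ is the prefix of $A$ of length $n$. REC denotes the collection of all computable sets, and a *class* is a subcollection of REC. The oracle machines are $\Phi_0,\Phi_1,\ldots$ and the jump of $A$ is $A'=\{n:\Phi_n^A(n){\downarrow}\}$. The halting problem $K$ is computable from $A'$ uniformly in $A$. A relation is $\Sigma_3$ iff it is r.e. in $K'$, and $\Sigma_4$ iff it is r.e. in $K''$.

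As noted in [3], one-sided classes are the restrictions of $\Sigma^0_2$ conditions to REC. Thus $\mathcal X$ is one-sided iff it has a *presentation*, that is, a uniformly effectively closed sequence $P_0,P_1,\ldots\subseteq\{0,1\}^\infty$ with $\mathcal X=\mathrm{REC}\cap\bigcup_iP_i$. By Post's theorem, the one-sided classes are also exactly the classes

$$\mathcal W_e=\{A\in\mathrm{REC}:\Phi_e^{A'}(0){\downarrow}\}.$$

The translations between classifiers, presentations and indices $e$ are effective, as are union and intersection. A class is two-sided iff it and its complement in REC are one-sided [3, Fact 2.2]. Finite classes are two-sided. If $P$ is effectively closed, then $\mathrm{REC}\cap P$ is two-sided with at most one mind change: answer 1 until the input is seen to leave $P$.

Given a presentation of $\mathcal X$, the *rank* $x(A)$ is the least $i$ with $A\in P_i$, and $\infty$ if there is none. The oracle $A'$ decides uniformly whether $x(A)\le n$.

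Let $R_0,R_1,\ldots$ list REC without repetition, in such a way that $K'$ computes a program for $R_n$ from $n$. Then $K'$ decides whether $R_n\in\mathcal W_e$. By [3, Theorem 5.6], a class $\mathcal A$ is *partially classifiable* iff its index set is $\Sigma_3$, that is, iff $\{n:R_n\in\mathcal A\}$ is r.e. in $K'$. The reader may take this as the definition. Every one-sided class is partially classifiable.

All lattices below are distributive with 0 and 1, and sublattices and homomorphisms respect these bounds. Prime filters are proper. We often use the prime filter theorem: a filter disjoint from an ideal extends to a prime filter disjoint from that ideal [7].

**Definition 2.1** Let $L$ be a lattice.

- $L$ is a $\Sigma_4$ *lattice* if it has an enumeration $l_0,l_1,\ldots$, possibly with repetitions, such that meet and join are computable on indices and $\{(i,j):l_i\le l_j\}$ is $\Sigma_4$.
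- $L$ has the *reduction property* if for all $a,b$ there are $a'\le a$ and $b'\le b$ with $a'\wedge b'=0$ and $a'\vee b'=a\vee b$. By induction, any finite family can then be made pairwise disjoint in the same way.
- The (Krull) *dimension* of $L$ is the supremum of the lengths $n$ of chains $p_0\subsetneq\dots\subsetneq p_n$ of prime filters. The one-element lattice is given dimension 0.

Boolean algebras have dimension 0, and the chain with $n+2$ elements has dimension $n$.

**Definition 2.2** For any class $\mathcal A$, let $L^*(\mathcal A)$ be the lattice of the classes $\mathcal W_e\cap\mathcal A$ modulo finite differences. A lattice is *realizable* if it is isomorphic to $L^*(\mathcal A)$ for some one-sided $\mathcal A$.

We often let a one-sided class stand for its image in $L^*(\mathcal A)$.

**Fact 2.3** *If $\mathcal A$ is partially classifiable, then $L^*(\mathcal A)$ is a $\Sigma_4$ lattice with the reduction property.*

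**Proof** We have $\mathcal W_i\le\mathcal W_j$ in $L^*(\mathcal A)$ iff

$$(\exists m)(\forall n\ge m)\,[R_n\notin\mathcal A\ \vee\ R_n\notin\mathcal W_i\ \vee\ R_n\in\mathcal W_j].$$

This is $\Sigma_2$ relative to $K'$, hence $\Sigma_4$. One-sided classes $\mathcal X,\mathcal Y$ with ranks $x,y$ are reduced by the one-sided classes $\{A\in\mathcal X:x(A)\le y(A)\}$ and $\{A\in\mathcal Y:y(A)<x(A)\}$. ∎

## 3 Fixed Points and Dimension

Three nested prime filters provide two ranks, the second much larger than the first. Using these ranks as bounds, a classifier can evaluate two further quantifiers. This gives a fixed point theorem in the spirit of those of Jockusch, Lerman, Soare and Solovay [11] for arithmetical functions.

**Theorem 3.1** *Let $p\subsetneq q\subsetneq r$ be prime filters of $L^*(\mathcal A)$, and let $Q$ be a $\Sigma_4$ relation with $(\forall z)(\exists e)\,Q(z,e)$. Then there are $z,e$ with $Q(z,e)$ and a one-sided class $\mathcal Z\in r$ such that $\mathcal W_z\cap\mathcal Z=\mathcal W_e\cap\mathcal Z$.*

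**Proof** Choose one-sided classes $\mathcal X\in q-p$ and $\mathcal Y\in r-q$. Intersecting $\mathcal Y$ with $\mathcal X$, we may assume $\mathcal Y\subseteq\mathcal X$. Let $x,y$ be their ranks. There is a relation $S\le_TK$ with

$$Q(z,e)\ \Leftrightarrow\ (\exists k)(\forall u)(\exists v)\,S(z,\langle e,k\rangle,u,v).$$

Consider the following procedure with parameter $z$ and oracle $A'$.

> Wait until $A$ is seen to be in $\mathcal Y$, and compute $x(A)$ and $y(A)$. Search for the least $m=\langle e,k\rangle$ with $(\forall u\le x(A))(\exists v\le y(A))\,S(z,m,u,v)$. Then halt iff $A\in\mathcal W_e$.

By the recursion theorem, there is a $z$ such that this procedure defines $\mathcal W_z$.

Let $m=\langle e,k\rangle$ be least with $(\forall u)(\exists v)\,S(z,m,u,v)$. Then $Q(z,e)$ holds. Choose $n_0$ such that for every $m'<m$ there is a $u\le n_0$ with $(\forall v)\,\neg S(z,m',u,v)$. Let $g(n)$ be least with $(\forall u\le n)(\exists v\le g(n))\,S(z,m,u,v)$. Since $g\le_TK$, the classes

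$$\mathcal U=\{A\in\mathrm{REC}:x(A)\ge n_0\},\qquad \mathcal V=\{A\in\mathcal X:y(A)\ge g(x(A))\}$$

are one-sided. From $\mathcal U\cup\mathcal X=\mathrm{REC}$ and $\mathcal X\notin p$ we get $\mathcal U\in p$. From $\mathcal V\cup\mathcal Y=\mathcal X\in q$ and $\mathcal Y\notin q$ we get $\mathcal V\in q$. Hence $\mathcal Z=\mathcal U\cap\mathcal V\cap\mathcal Y$ is in $r$.

For $A\in\mathcal Z$ the search in the procedure returns $m$. So $A\in\mathcal W_z$ iff $A\in\mathcal W_e$. ∎

The filters $F_i$ in the next proof come from the elementary description of Krull dimension due to Joyal and to Coquand and Lombardi; see [6].

**Theorem 3.2** *If $\mathcal A$ is partially classifiable, then the dimension of $L^*(\mathcal A)$ is at most one or infinite.*

**Proof** Suppose that the dimension is a finite number $n\ge2$. Fix prime filters $p_0\subsetneq\dots\subsetneq p_n$ and elements $a_i\in p_i-p_{i-1}$. Put $F_0=\{1\}$ and

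$$F_i=\{w:(\exists b)\,[a_i\vee b\in F_{i-1}\text{ and }a_i\wedge b\le w]\}.$$

By induction and distributivity, each $F_i$ is a filter with a $\Sigma_4$ set of indices. Also $F_i\subseteq p_i$, because $a_i\vee b\in p_{i-1}$ implies $b\in p_{i-1}$.

Let $q$ be any prime filter containing $F_i$, where $i\ge1$. Then $a_i\in q$. The ideal generated by $a_i$ and the complement of $q$ misses $F_{i-1}$, since $a_i\vee b\in F_{i-1}$ implies $a_i\wedge b\in q$ and so $b\in q$. Therefore $q$ properly contains a prime filter containing $F_{i-1}$. It follows that every prime filter containing $F_n$ is the top of a chain of length $n$, and so is maximal.

We claim that for every $w$ there is a $v$ with $w\wedge v=0$ and $w\vee v\in F_n$. Otherwise the ideal generated by $w$ and all $v$ with $w\wedge v=0$ misses $F_n$, and hence misses some prime filter $r\supseteq F_n$. Then $w\notin r$, while $r\cup\{w\}$ generates a proper filter. This contradicts the maximality of $r$.

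So Theorem 3.1 applies to $p_{n-2},p_{n-1},p_n$ and the $\Sigma_4$ relation

$$Q(z,e)\ \Leftrightarrow\ \mathcal W_z\wedge\mathcal W_e=0\ \text{ and }\ \mathcal W_z\vee\mathcal W_e\in F_n.$$

For the resulting $z,e,\mathcal Z$, the filter $p_n$ contains

$$\mathcal Z\wedge(\mathcal W_z\vee\mathcal W_e)=\mathcal Z\wedge\mathcal W_z\wedge\mathcal W_e=0,$$

a contradiction. ∎

**Remark 3.3** Both proofs also work one jump lower, for effectively open subsets of $\{0,1\}^\infty$. The rank is then the stage of enumeration, $S$ is computable and $\Sigma_3$ replaces $\Sigma_4$. Inclusion of $\Pi^0_1$ classes modulo finite differences is $\Sigma_3$. So the four-element chain is not the lattice of $\Pi^0_1$ subclasses of a $\Pi^0_1$ class modulo finite differences. The general statement in [5], that every finite lattice with the dual reduction property arises in that way, thus appears to need a restriction on the dimension. Nothing below depends on [5] or on this remark.

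## 4 From Partial Classification to One Mind Change

A *tree* is a map $\theta$ from strings to strings with $\theta(\nu)b\preceq\theta(\nu b)$ for every string $\nu$ and bit $b$. It extends to a homeomorphism from $\{0,1\}^\infty$ onto a perfect set $[\theta]$. The next construction combines the moving trees used for thin $\Pi^0_1$ classes [4] with the forcing of the jump in Friedberg's inversion theorem [8]; see Brattka [2] for a uniform version of the latter. The additional difficulty is to control exactly which branches are computable.

**Theorem 4.1** *Let $\mathcal A$ be partially classifiable. There are an effectively closed set $P$ and a bijection $A\mapsto Y_A$ from $\mathcal A$ onto $\mathcal B=\mathrm{REC}\cap P$ such that $A'$ and $Y_A'$ are computable from each other by reductions not depending on $A$. In particular, $L^*(\mathcal A)\cong L^*(\mathcal B)$.*

**Proof** Say that a string $\sigma$ *forces* $n$ if $\Phi_n^\sigma(n)$ halts within $|\sigma|$ steps with all queries below $|\sigma|$. This is decidable and is inherited by extensions. Let $J_e$ be the set of numbers forced by some binary initial segment of $\varphi_e$, and let $J_{e,s}$ be a uniform enumeration of these sets. Let $d$ be a computable function such that $d(e)\in B'$ iff $\varphi_e(i){\downarrow}\ne B(i)$ for some $i$. If $\varphi_e=A$, then $J_e=A'$, and $A$ is the only set whose jump omits $d(e)$.

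The set $I$ of least programs of members of $\mathcal A$ is $\Sigma_3$. So there is a computable $f$ with $e\in I$ iff $W_{f(e)}$ is cofinite [16, Corollary IV.3.5]. As in [3, Theorem 5.6], let $Q(e,t)$ say that $t$ is least with $\{t,t+1,\ldots\}\subseteq W_{f(e)}$. This $\Pi_2$ relation holds for exactly one $t$ if $e\in I$, and for none otherwise. Put

$$\ell(e,t)=2^e\bigl(2(t+d(e))+1\bigr),\qquad F=\{J_e{\restriction}\ell(e,t):Q(e,t)\}.$$

The function $\ell$ is injective, has computable range and satisfies $\ell(e,t)>d(e)$. Hence $F$ is $\Pi_2$. It consists of one string $\tau_A\preceq A'$ for each $A\in\mathcal A$, and $\tau_A\preceq B'$ implies $B=A$. Thus the strings $\tau_A$ are pairwise incomparable.

Since $F$ is $\Pi_2$, we can computably *call* at most one string at each odd stage so that exactly the members of $F$ are called infinitely often. Only strings with length in the range of $\ell$ are called. At each even stage we *visit* one string, and every string is visited infinitely often.

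*Construction.* We define uniformly computable trees $\theta_s$, starting with the identity. A *move at $\nu$ with $\rho$* sets

$$\theta_{s+1}(\nu\eta)=\theta_s(\nu\rho\eta)\ \text{ for all }\eta,\qquad\theta_{s+1}(\mu)=\theta_s(\mu)\ \text{ for }\mu\not\succeq\nu.$$

The result is again a tree. Moves are made in two cases, and otherwise $\theta_{s+1}=\theta_s$.

- Suppose that $\nu$ is visited at stage $s$, that $\theta_s(\nu)$ does not force $|\nu|$, and that $\theta_s(\nu\rho)$ forces $|\nu|$ for some $\rho$ of length $s$. Make a *forcing move* at $\nu$ with the first such $\rho$.
- Suppose that $\nu$ is called at stage $s$ and $|\nu|=\ell(e,t)$. Move at $\nu$ with $\rho=J_{e,s}(|\nu|)\,J_{e,s}(|\nu|+1)\ldots J_{e,s}(|\nu|+s)$.

A move removes from $[\theta_s]$ exactly the sequences which extend $\theta_s(\nu)$ but not $\theta_s(\nu\rho)$. So $P=\bigcap_s[\theta_s]$ is effectively closed.

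For $Y\in P$ define the *address* $\alpha_s$ of $Y$ by $\theta_s(\alpha_s)=Y$. It is computable uniformly from $Y$ and $s$. A move at $\nu$ with $\rho$ leaves the address unchanged if $\nu\not\preceq\alpha_s$. Otherwise, since $Y$ survives the move, there is a $\beta$ with

$$\alpha_s=\nu\rho\beta,\qquad\alpha_{s+1}=\nu\beta.\tag{1}$$

In particular, $\alpha_s{\restriction}(m+1)$ can change only through a move at a prefix of $\alpha_s{\restriction}m$.

*The sets $Y_A$.* Call $\nu$ *free* if no prefix of $\nu$, including $\nu$ itself, is in $F$. By induction on length, there are only finitely many moves at a free $\nu$. Indeed, after the last move at a proper prefix of $\nu$, the string $\theta_s(\nu)$ only grows, so at most one more forcing move occurs at $\nu$. Moreover, $\nu$ is called only finitely often. Hence $\theta_s(\nu)$ is eventually constant.

The proper prefixes of $\tau_A$ are free, and $\tau_A$ is called infinitely often. So from some stage on, the strings $\theta_s(\tau_A)$ form a chain of unbounded length. Their union $Y_A$ is computable. It lies in $P$, since the sets $[\theta_s]$ are closed and decreasing.

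*There are no other computable members.* Let $Y\in P$ differ from every $Y_A$. If $\alpha_s{\restriction}m$ has a final value, then this value is free, since otherwise $Y$ would extend almost all $\theta_s(\tau_A)$ for some $A$. Only finitely many moves then occur at its prefixes, so $\alpha_s{\restriction}(m+1)$ has a final value too. By induction this holds for all $m$.

Suppose that $Y=\varphi_e$. Let $\nu$ be the final value of $\alpha_s{\restriction}d(e)$, and let $\sigma\preceq Y$ be the final value of $\theta_s(\nu)$. Then $\sigma$ does not force $d(e)$. Choose a bit $b$ with $\sigma b\not\preceq Y$. By compactness, all sufficiently long extensions of $\sigma b$ force $d(e)$. So at every late visit to $\nu$, the string $\rho=b0^{s-1}$ qualifies for a forcing move. This gives infinitely many moves at a free string, a contradiction.

*Computing $A'$ from $Y_A'$.* Let $\alpha_s$ be the address of $Y_A$. We show by induction on $m\ge|\tau_A|$ that $A'{\restriction}m\preceq\alpha_s$ for almost all $s$. For $m=|\tau_A|$ this follows from the definition of $Y_A$.

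Assume it for $m$, and let $\tau_A\preceq\nu\preceq A'{\restriction}m$. Almost all $\theta_s(\nu)$ are prefixes of $Y_A$, and their lengths tend to infinity. So either almost all of them force $|\nu|$ or almost none do. In both cases there are only finitely many forcing moves at $\nu$. Among these $\nu$, only $\tau_A$ is called infinitely often. Therefore, from some stage on, the only moves at prefixes of $A'{\restriction}m$ come from calls of $\tau_A$. At late calls, the string $\rho$ satisfies $\tau_A\rho\succeq A'{\restriction}(m+1)$. Given a late $s$, let $s'\ge s$ be the next such call. By (1),

$$\alpha_s{\restriction}(m+1)=\alpha_{s'}{\restriction}(m+1)=A'{\restriction}(m+1).$$

This completes the induction. Thus $A'=\lim_s\alpha_s$, and $Y_A'$ computes this limit uniformly. It also follows that $A\mapsto Y_A$ is injective.

*Computing $Y_A'$ from $A'$.* Given $n$, put $\nu=A'{\restriction}n$. Let $c_s=1$ if $\theta_s(\nu)$ forces $n$, and $c_s=0$ otherwise. Almost all $\theta_s(\nu)$ are prefixes of $Y_A$, so $\lim_sc_s=0$ if $n\notin Y_A'$.

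Let $n\in Y_A'$. If $n\ge|\tau_A|$, then $|\theta_s(\nu)|$ tends to infinity, and so $\lim_sc_s=1$. If $n<|\tau_A|$, then $\nu$ is free and $c_s$ converges. If the limit were 0, then at every late visit to $\nu$ the string $\rho$ with $\nu\rho=\alpha_s{\restriction}(n+s)$ would qualify for a forcing move, which is impossible.

Hence $Y_A'(n)=\lim_sc_s$ in all cases. The oracle $A'$ finds $\nu$ and then uses $K$ to compute the limit.

Composing machines with these two reductions shows that the bijection carries the classes $\mathcal W_e\cap\mathcal A$ exactly onto the classes $\mathcal W_{e'}\cap\mathcal B$. This gives the isomorphism. ∎

Call $L$ a $\Sigma_4$ *quotient* if there is a homomorphism $h$ from $L^*(\mathrm{REC})$ onto $L$ such that the relation $h(\mathcal W_a)\le h(\mathcal W_b)$ is $\Sigma_4$ in $a,b$.

**Theorem 4.2** *For a lattice $L$ the following are equivalent:*

(a) *$L\cong L^*(\mathcal A)$ for a class $\mathcal A$ which is two-sided with at most one mind change;*

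(b) *$L$ is realizable;*

(c) *$L\cong L^*(\mathcal A)$ for a partially classifiable class $\mathcal A$;*

(d) *$L$ is a $\Sigma_4$ quotient.*

**Proof** The implications (a ⇒ b ⇒ c) are immediate. Theorem 4.1 gives (c ⇒ a), and the proof of Fact 2.3 gives (c ⇒ d). For (d ⇒ c), call a pair $(a,b)$ *good* if $h(\mathcal W_a)\le h(\mathcal W_b)$.

First let $(i,j)$ be a pair which is not good, and let $G$ be a finite set of good pairs. We claim that the class

$$(\mathcal W_i-\mathcal W_j)-\bigcup_{(a,b)\in G}(\mathcal W_a-\mathcal W_b)\tag{2}$$

is infinite. Take a prime filter $p$ of $L$ containing $h(\mathcal W_i)$ but not $h(\mathcal W_j)$. Among the finitely many classes $\mathcal W_c$ named in (2), let $\mathcal X$ be the intersection of those with $h(\mathcal W_c)\in p$, and let $\mathcal Y$ be the union of the others. Then $h(\mathcal X)\in p$ and $h(\mathcal Y)\notin p$, so $\mathcal X-\mathcal Y$ is infinite. A member of $\mathcal X-\mathcal Y$ lies in one of these $\mathcal W_c$ iff $h(\mathcal W_c)\in p$. It therefore lies in (2).

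Now choose $S\le_TK'$ such that $(a,b)$ is good iff $(\exists k)(\forall u)\,S(a,b,k,u)$. Let $G_{m,s}$ be the finite set of pairs $(a,b)$ for which some $k$ satisfies $\langle a,b,k\rangle\le m$ and $(\forall u\le s)\,S(a,b,k,u)$. With oracle $K'$, run the following search for all $m=\langle i,j,n\rangle$ in parallel.

> Look for $s$ and $n'\ge n$ such that $R_{n'}$ lies in (2) with $G=G_{m,s}$. Put the first such $R_{n'}$ found into $\mathcal A$.

The class $\mathcal A$ is partially classifiable. If $(a,b)$ is good with witness $k$, only searches with $m<\langle a,b,k\rangle$ can contribute a member of $\mathcal W_a-\mathcal W_b$. If $(i,j)$ is not good, every search $\langle i,j,n\rangle$ succeeds, because $G_{m,s}$ contains only good pairs for large $s$. So $\mathcal A\cap(\mathcal W_i-\mathcal W_j)$ is finite iff $(i,j)$ is good, and $L^*(\mathcal A)\cong L$. ∎

## 5 Lattices of Finite Dimension

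A *grove* is a finite partial order whose nodes are divided into *roots* and *leaves*. Each leaf lies above exactly one root, and there are no other strict relations. A root need not have leaves. The lattice of upward closed subsets (*up-sets*) of $T$ is denoted by $\mathrm{Up}(T)$.

We use the following facts from duality theory [7, Chapters 5 and 11]. The prime filters of a lattice $L$ form a compact Hausdorff space in which inclusion is a closed relation. The map $a\mapsto\{p:a\in p\}$ identifies $L$ with the lattice of clopen up-sets. A closed up-set which misses a closed down-set is contained in a clopen up-set which misses it. For finite orders, every homomorphism $\mathrm{Up}(T)\to\mathrm{Up}(T')$ has the form $O\mapsto\pi^{-1}(O)$ for a monotone $\pi:T'\to T$.

**Fact 5.1** *Let $L$ have the reduction property and dimension at most one. Then any $a_1,\ldots,a_n\in L$ lie in a sublattice isomorphic to $\mathrm{Up}(T)$ for some grove $T$.*

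**Proof** The *type* of a prime filter $p$ is $\{i:a_i\in p\}$. Let $X_E$ be the clopen set of points of type $E$. The pairs $p\subseteq q$ with different types form a compact set. Let $V$ and $U$ be its first and second projections. By the bound on the dimension, the points of $U$ are maximal, and those of $V$ are minimal and not maximal. So $U$ is a closed up-set which misses the closed down-set $V$. Choose $c\in L$ containing $U$ and missing $V$.

The set $c_E=c\cap X_E$ is an up-set because $c$ misses $V$. The set $c\cup X_E$ is an up-set because $c$ contains $U$. Hence

$$d_E=(c\cup X_E)\cap\bigcap_{i\in E}a_i$$

belongs to $L$ and contains $X_E$. By reduction, there are pairwise disjoint $e_E\subseteq d_E$ in $L$ which cover the space.

Let $T$ consist of the nonempty sets among the $e_E-c$ and $e_E\cap c_{E'}$, with $e_E-c$ placed below each $e_E\cap c_{E'}$. This is a grove whose nodes partition the space. Taking unions embeds $\mathrm{Up}(T)$ into $L$, and the image contains all $e_E$ and $c_E$. Since $e_E-c\subseteq X_E$, it also contains

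$$a_i=\bigcup_{E\ni i}(e_E\cup c_E).\qquad∎$$

For the rest of this section all trees are computable. The *cone* $\gamma^\sigma$ of a tree $\gamma$ is the tree $\tau\mapsto\gamma(\sigma\tau)$. Say that $\gamma$ *accepts* a one-sided class $\mathcal X$ if $\mathrm{REC}\cap[\gamma]\subseteq\mathcal X$. Say that $\gamma$ *rejects* $\mathcal X$ if no cone of $\gamma$ accepts it. Both properties pass to cones. The next fact is a form of the locking argument of Blum and Blum [1].

**Fact 5.2** *Let $P_0,P_1,\ldots$ be a presentation of $\mathcal X$. Then $\gamma$ rejects $\mathcal X$ iff no $P_i$ contains any $[\gamma^\sigma]$. In that case one can compute from the indices a tree $\delta$ such that $[\delta]$ is a nowhere dense subset of $[\gamma]$ disjoint from $\mathcal X$.*

**Proof** If $[\gamma^\sigma]\subseteq P_i$, then $\gamma^\sigma$ accepts $\mathcal X$. Suppose that there is no such inclusion. For every $\sigma$ and $i$ we can then find, by effective search, a string $\sigma'\succeq\sigma$ such that no member of $P_i$ extends $\gamma(\sigma')$.

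Let $\epsilon(\lambda)$ be such an extension of $\lambda$ for $P_0$, and let $\epsilon(\nu b)$ be such an extension of $\epsilon(\nu)b0$ for $P_{|\nu|+1}$. The inserted zeros make $[\epsilon]$ nowhere dense. So $\delta=\gamma\circ\epsilon$ is as required. Applied to any cone of $\gamma$, this construction gives a computable branch outside $\mathcal X$. Hence $\gamma$ rejects $\mathcal X$. ∎

Consequently the one-sided classes rejected by $\gamma$ form an ideal containing the finite classes. The condition $[\gamma^\sigma]\subseteq P_i$ is $\Pi_1$. So non-rejection is r.e. in $K$, and when it holds, $K$ finds an accepting cone.

**Definition 5.3** Let $T$ be a grove. A $T$-*system* consists of

- a tree $\gamma_r$ for each root $r$;
- for each leaf $t$ above $r$, trees $\gamma_{t,\sigma}$ for all strings $\sigma$, with indices computable from $\sigma$ relative to $K$, such that $[\gamma_{t,\sigma}]$ is a nowhere dense subset of $[\gamma_r^\sigma]$.

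A node accepts (rejects) $\mathcal X$ if all its trees do. The system *decides* $\mathcal X$ if every node accepts or rejects $\mathcal X$. The *value* of $\mathcal X$ is then the set of accepting nodes.

A system is given by finitely many indices. Values are up-sets, since the branches belonging to a leaf lie in the tree of its root. The decided classes form a lattice, on which the value is a homomorphism into $\mathrm{Up}(T)$ sending finite classes to $\emptyset$.

**Fact 5.4** *Let a $T$-system be given, together with a finite list of decided classes and their values. Each of the following can be found uniformly with oracle $K''$:*

(a) *for a given one-sided $\mathcal X$, a $T$-system which keeps the listed values and decides $\mathcal X$;*

(b) *a $T$-system which keeps the listed values, together with decided classes having all the values in $\mathrm{Up}(T)$;*

(c) *for a given grove $T'$ and monotone $\pi:T'\to T$, a $T'$-system in which each listed class of value $O$ is decided with value $\pi^{-1}(O)$.*

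**Proof** The following two operations produce $T$-systems and preserve acceptance and rejection at every node.

- *Moving $r$ to $\rho$* replaces $\gamma_r$ by $\gamma_r^\rho$, and replaces $\gamma_{t,\sigma}$ by $\gamma_{t,\rho\sigma}$ for all leaves $t$ above $r$.
- *Thinning $t$* replaces each $\gamma_{t,\sigma}$ by a cone of some $\gamma_{t,\sigma'}$ with $\sigma'\succeq\sigma$, chosen $K$-computably.

(a) Treat the nodes one at a time. If a root does not reject $\mathcal X$, move it to an accepting cone. For a leaf $t$ above $r$, the set

$$D=\{\sigma:\gamma_{t,\sigma}\text{ does not reject }\mathcal X\}$$

is r.e. in $K$. So $K''$ decides whether some $\rho$ has no extension in $D$, and finds one if it exists. In that case move $r$ to $\rho$, after which $t$ rejects $\mathcal X$. Otherwise $K$ finds for every $\sigma$ a string $\sigma'\succeq\sigma$ and an accepting cone of $\gamma_{t,\sigma'}$. After thinning to these cones, $t$ accepts $\mathcal X$.

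(b) Since the sets $[\gamma_r]$ are perfect, we can find strings $\rho_r$ such that the $\gamma_r(\rho_r)$ are pairwise incomparable. Move each root $r$ to $\rho_r$.

Next go through all pairs $(t,\sigma)$ in an effective order. Let $r$ be the root below $t$. The finitely many trees chosen for earlier pairs meet $[\gamma_r]$ in a closed nowhere dense set. Search for $\sigma'\succeq\sigma$ such that none of their branches extends $\gamma_r(\sigma')$; this condition is decidable from their indices. Choose the old tree $\gamma_{t,\sigma'}$ for $(t,\sigma)$. After this thinning, all the sets $[\gamma_{t,\sigma}]$ are pairwise disjoint.

The class $\mathrm{REC}\cap[\gamma_r]$ is now decided, and its value consists of $r$ and its leaves. For a leaf $t$ put

$$\mathcal X_t=\mathrm{REC}\cap\bigcup_\sigma[\gamma_{t,\sigma}].$$

Take a computable approximation to an index of the effectively closed set $[\gamma_{t,\sigma}]$. Let $P_{\langle\sigma,s\rangle}$ be the set given by the approximation at stage $s$, emptied if the approximation changes later. This is a presentation of $\mathcal X_t$, and each of its nonempty members is some $[\gamma_{t,\sigma}]$. By Fact 5.2 and nowhere density, the root below $t$ rejects $\mathcal X_t$. The leaf $t$ accepts it, and the trees of all remaining nodes are disjoint from it. So $\mathcal X_t$ has value $\{t\}$. Finite unions give all other up-sets.

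(c) For a root $r'$ of $T'$, let its tree be $\gamma_{\pi(r')}$ if $\pi(r')$ is a root, and $\gamma_{\pi(r'),\lambda}$ if $\pi(r')$ is a leaf.

Let $t'$ be a leaf above $r'$. If $\pi(t')\ne\pi(r')$, then $\pi(t')$ is a leaf above the root $\pi(r')$, and we give $t'$ the trees of $\pi(t')$. If $\pi(t')=\pi(r')$, let $\mathcal Y$ be the union of the listed classes rejected by $\pi(r')$. Obtain the tree for $(t',\sigma)$ by applying Fact 5.2 to $\mathcal Y$ and the cone at $\sigma$ of the tree of $r'$. This tree rejects every listed class rejected by $\pi(r')$. Being contained in the tree of $r'$, it accepts the other listed classes.

Thus every node of $T'$ treats the listed classes as its image under $\pi$ does. ∎

**Theorem 5.5** *A lattice of finite dimension is realizable iff it is a $\Sigma_4$ lattice, has the reduction property and has dimension at most one.*

**Proof** Necessity follows from Fact 2.3 and Theorem 3.2. The one-element lattice is realized by the empty class. Let $L=\{l_0,l_1,\ldots\}$ be any other lattice with the three properties. By Theorem 4.2, it suffices to show that $L$ is a $\Sigma_4$ quotient.

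With oracle $K''$ we first find groves $T_n$, homomorphisms $g_n:\mathrm{Up}(T_n)\to L$ and monotone maps $\pi_n:T_{n+1}\to T_n$ such that

$$g_{n+1}(\pi_n^{-1}(O))=g_n(O)\ \text{ for all }O,\qquad l_n\in\mathrm{range}(g_{n+1}).\tag{3}$$

Each $g_n$ is given by a finite table of indices and need not be injective. Let $T_0$ be a single root. Given $g_n$, Fact 5.1 places its range and $l_n$ in a sublattice isomorphic to some $\mathrm{Up}(T_{n+1})$, and finite duality supplies $\pi_n$. So suitable data exist. They can be found by search, because the requirements are finitely many equations in $L$, and equality in $L$ is r.e. in $K''$.

Start with the $T_0$-system given by the identity tree and with the empty list. At step $n$, apply Fact 5.4(c) with $\pi_n$, then Fact 5.4(b), and then Fact 5.4(a) with $\mathcal W_n$. Add $\mathcal W_n$ and the classes obtained from (b) to the list.

If $\mathcal X$ is on the list after step $n$ and has value $O$, put $h(\mathcal X)=g_{n+1}(O)$. Values depend only on the class, not on its index, and by (3) the definition does not depend on $n$. Any finitely many one-sided classes are eventually on the list together. Hence $h$ is a homomorphism from the lattice of all one-sided classes into $L$. It sends finite classes to 0, so it is well defined on $L^*(\mathrm{REC})$. By (b) and (3), it is onto.

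Finally, $K''$ computes an index of $h(\mathcal W_n)$ from $n$. So the relation $h(\mathcal W_a)\le h(\mathcal W_b)$ is $\Sigma_4$. ∎

## 6 Finite Lattices and Two-Sided Classes

For $k\ge0$, let $D_k$ be the lattice of subsets of a $k$-element set with a new greatest element added. It has $2^k+1$ elements. Thus $D_0$ and $D_1$ are the chains with two and three elements.

**Theorem 6.1** *A finite lattice is realizable iff it is isomorphic to a finite product of lattices $D_k$. Hence there is a one-sided class with exactly $n$ one-sided subclasses, up to finite differences, iff $n$ is a (possibly empty) product of numbers of the form $2^k+1$.*

**Proof** If the roots of a grove $T$ have $k_1,\ldots,k_m$ leaves, then $\mathrm{Up}(T)\cong D_{k_1}\times\dots\times D_{k_m}$. By Theorem 5.5 and Fact 5.1, every finite realizable lattice has this form.

Conversely, the prime filters of $\mathrm{Up}(T)$ are ordered like $T$, so its dimension is at most one. Two elements of $D_k$ can be reduced: if one is the top, replace the other by 0, and otherwise use set difference. The reduction property passes to products, and finite lattices are $\Sigma_4$. So Theorem 5.5 applies. ∎

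The numbers which do not occur begin with $7,11,13,14,19$. The three-element chain is realizable, and the four-element chain is not.

**Example 6.2** Let $L^*(\mathcal A)\cong D_1$, and let $\mathcal B\subseteq\mathcal A$ represent the middle element. Then $\mathcal B$ is one-sided but not two-sided, and it is not the union of two disjoint infinite one-sided classes. So Friedberg's splitting theorem [9] has no analogue for one-sided classes. Every two-sided subclass of $\mathcal B$ is complemented in $L^*(\mathcal A)$ and therefore finite. As a by-product, the problem at the end of [3, Section 6], whether every infinite one-sided class has an infinite two-sided subclass, has a negative answer.

In dimension zero, Theorem 5.5 says that the realizable Boolean algebras are exactly the $\Sigma_4$ ones. This is the counterpart, one jump higher, of Lachlan's theorem [13]. It determines the Boolean algebra $B^*$ of all two-sided classes modulo finite classes. The computable sets modulo finite sets form the countable atomless algebra. By contrast, $B^*$ is universal, much as the Lindenbaum algebra of logic is among r.e. Boolean algebras in the work of Hanf [10].

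**Theorem 6.3** *Every realizable lattice $L$ satisfies $L^*(\mathrm{REC})\times L\cong L^*(\mathrm{REC})$. The algebra $B^*$ is, up to isomorphism, the only $\Sigma_4$ Boolean algebra such that $B^*\times B\cong B^*$ for every $\Sigma_4$ Boolean algebra $B$.*

**Proof** By Theorem 4.2, $L\cong L^*(\mathcal A)$ for a two-sided $\mathcal A$. The class

$$\mathcal U=\{0^n1A:n\ge0,\ A\in\mathcal A\}$$

is two-sided, so $L^*(\mathrm{REC})\cong L^*(\mathrm{REC}-\mathcal U)\times L^*(\mathcal U)$. Splitting $\mathcal U$ according to the first bit, and then deleting that bit, gives $L^*(\mathcal U)\cong L^*(\mathcal U)\times L$. The first statement follows.

The complemented elements of $L^*(\mathrm{REC})$ form $B^*$. Every $\Sigma_4$ Boolean algebra $B$ is realizable, so passing to complemented elements gives $B^*\times B\cong B^*$.

To see that $B^*$ is itself $\Sigma_4$, enumerate with $K''$ the pairs $(i,j)$ such that $\mathcal W_i$ and $\mathcal W_j$ are complementary in $L^*(\mathrm{REC})$. Index $B^*$ by Boolean terms, interpreting the $n$-th variable by the first class of the $n$-th pair. The operations are computable on terms. The oracle $K''$ computes a one-sided index for each term, so the order is r.e. in $K''$.

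Finally, if a $\Sigma_4$ Boolean algebra $C$ has the same property, then $C\cong C\times B^*\cong B^*$. ∎

For lattices of infinite dimension, Theorem 4.2 describes realizability only in terms of quotients of $L^*(\mathrm{REC})$.

**Problem** Is there an intrinsic characterization of the realizable lattices of infinite dimension?
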